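# A Sharp Communication Threshold for Extreme Z-Eigenvalues of Gaussian Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a symmetric tensor of fixed order $m\ge3$ and dimension $n$ be the sum of $s$ independent, identically distributed Gaussian tensors, held by $s$ machines with unlimited computing power. The machines look for a unit vector at which the associated form is large. In the usual normalization, the feasible trust-region method reaches the value $E_\infty-\varepsilon$, where $E_\infty=2\sqrt{(m-1)/m}$, with $O(n^2\log n)$ bits of communication. We prove that for every $\varepsilon>0$ and every sufficiently large fixed $s$, any protocol with $o(n^3/\log^2n)$ bits reaches $E_\infty+\varepsilon$ with only exponentially small probability. The messages are arbitrary, and no linearity, continuity or stability is assumed. The largest Z-eigenvalue converges to a constant strictly above $E_\infty$, so such protocols cannot find an extreme Z-eigenvector. For $m=3$ the bound on communication is optimal up to logarithmic factors.

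**Key words:** *symmetric tensor, extreme Z-eigenvalue, feasible trust-region, communication complexity, spherical spin glass*

**Mathematics Subject Classification:** *15A69, 68Q11, 82B44, 90C26*

## 1 Introduction

Z-eigenvalues of tensors were introduced by Qi [16] and Lim [15]. Let $\mathcal A$ be a real symmetric tensor of order $m$ and dimension $n$. Its Z-eigenvectors are the KKT points of
$$\max\ f(x)=\mathcal Ax^m\quad\text{s.t.}\quad \|x\|=1,\tag{1.1}$$
and the optimal value is its largest Z-eigenvalue. The problem is NP-hard [11], so it is usually treated by local methods, such as the shifted power method [14].

Hao, Cui and Dai [10] proposed the feasible trust-region (FTR) method for (1.1). It uses the true Hessian, and its cluster points satisfy the second-order necessary conditions. They suggested that this raises the chance of finding an extreme Z-eigenvalue. Two questions follow. How large a value does the FTR method reach, and can a different use of the same amount of data do better?

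For Gaussian tensors, $f$ is the Hamiltonian of the pure spherical spin glass. With the normalization of Section 2, the largest Z-eigenvalue converges to a constant $E_0$ that is strictly larger than
$$E_\infty=2\sqrt{(m-1)/m};$$
see [2, 4]. For $m=3$ the two constants are about $1.657$ and $1.633$. As $m$ grows, $E_0$ is of order $\sqrt{\log m}$, while $E_\infty<2$. The value $E_\infty$ is approached by Hessian ascent [20], message passing [6] and low-temperature Langevin dynamics [17].

Known sharp bounds in the other direction restrict how the output depends on the tensor. Huang and Sellke [12] proved that algorithms with a dimension-free Lipschitz constant cannot pass $E_\infty$. Sellke [18] extended this to stable algorithms, including polynomials of bounded degree. These results do not cover discontinuous rules or exhaustive local computations. Lower bounds without such restrictions are known for other problems, such as matrix eigenvectors [19], distributed estimation [3] and streaming Max-Cut [13].

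In this paper we restrict only the amount of information exchanged. The tensor is a sum of $s$ independent Gaussian parts, each stored on its own machine. Theorem 3.7 shows that, for large fixed $s$, no protocol with $o(n^3/\log^2n)$ bits can pass $E_\infty+\varepsilon$, except with exponentially small probability. Theorem 4.1 shows that the FTR method reaches $E_\infty-\varepsilon$ in a number of iterations independent of $n$. Thus it is optimal in this model, up to an arbitrarily small loss in value. To our knowledge, this is the first sharp threshold for a spin glass that holds for arbitrary communication protocols.

The proof follows the conditional mean of the final output and compares its progress with a quadratic model. The use of orthogonal increments comes from [12, 20], and the use of Gaussian side information comes from [5, 7]. The cleaning procedure of Section 3.2 is modelled on the density-restoring partitions of [9] and the weak regularity argument of [8].

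Section 2 describes the model and the method. Section 3 proves the lower bound, and Section 4 analyzes the FTR method. Section 5 concludes.

## 2 The Model and the Feasible Trust-Region Method

Throughout, $m\ge3$ is fixed, and $C,c$ denote positive constants that depend only on $m$ unless stated otherwise. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. For a tensor $\mathcal X$, $\|\mathcal X\|$ is the maximum of $|\langle\mathcal X,z_1\otimes\cdots\otimes z_m\rangle|$ over unit vectors.

Machine $i\in\{1,\dots,s\}$ holds a centered Gaussian symmetric tensor $\mathcal A_i$. These tensors are independent, and
$$\mathbb E\langle\mathcal A_i,\mathcal X\rangle^2=\frac{\|\mathcal X\|_F^2}{sn}\qquad\text{for every symmetric }\mathcal X.$$
We put $\mathcal A=\sum_i\mathcal A_i$ and $f_i(x)=\mathcal A_ix^m$. Then $\mathbb Ef(x)f(y)=(x^{\mathrm T}y)^m/n$.

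A *protocol with $K$ bits* uses a public board and public random coins. At each of at most $K$ turns, the board and the coins determine a machine. That machine writes one bit, an arbitrary measurable function of its own tensor, the board and the coins. The output is a unit vector $x$ determined by the final board and the coins. We repeatedly use a basic property of protocols: given the board and the coins, the inputs remain independent, and a message changes only the conditional law of its sender's input.

The FTR method [10] fits this model as follows. To evaluate at $x$, each machine writes $\mathcal A_ix^{m-2}$, with entries truncated to $[-n,n]$ and rounded to multiples of $n^{-3}$. The sum of these matrices gives $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ up to rounding.

**Algorithm 1** The FTR method, without a stopping test

**Step 0.** Fix $0\le\sigma_0<\sigma_1<\sigma_2$ with $\sigma_1<1$, a radius $\Delta_0\in(0,2]$ and a unit vector $x_0$.

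**Step 1.** Find $d_k$ maximizing $\nabla f(x_k)^{\mathrm T}d+\frac12d^{\mathrm T}(\nabla^2f(x_k)-mf(x_k)I)d$ subject to $x_k^{\mathrm T}d=0$ and $\|d\|\le\Delta_k$. If the maximum is zero, remain at $x_k$ from then on.

**Step 2.** Let $x^+=(x_k+d_k)/\|x_k+d_k\|$, and let $\rho_k$ be $f(x^+)-f(x_k)$ divided by the maximum in Step 1.

**Step 3.** Set $x_{k+1}=x^+$ if $\rho_k\ge\sigma_0$, and $x_{k+1}=x_k$ otherwise. Divide the radius by $4$ if $\rho_k\le\sigma_1$, and replace it by $\min(2,2\Delta_k)$ if $\rho_k>\sigma_2$. Return to Step 1.

One iteration costs $O(sn^2\log n)$ bits.

## 3 The Lower Bound

Define
$$\psi(q)=m(m-1)q^{m-2},\qquad V(b,q)=\int_b^q(\psi(t)-\psi(b))\,dt.$$
Note that $\int_0^1\sqrt\psi=E_\infty$. The remainder of the quadratic Taylor polynomial of $f_i$ at $c$, and its gradient, are
$$R_i(c,e)=\sum_{l=3}^m\binom ml\mathcal A_ic^{m-l}e^l,\qquad g_i(c,e)=\nabla_eR_i(c,e).$$

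We divide the machines into $r\le s$ teams $I_1,\dots,I_r$ of nearly equal sizes, so that $\pi_a=|I_a|/s\le2/r$. A subscript $(a)$ denotes a sum over $I_a$. Each team has an *anchor* $c_a$ in the unit ball, and we put
$$H=\sum_a\nabla^2f_{(a)}(c_a),\qquad \bar\tau=\sum_a\pi_a\psi(\|c_a\|^2).$$
For $\tau>\bar\tau$, let
$$z=\sqrt\tau+\frac{\bar\tau}{\sqrt\tau},\qquad \varphi(h)=\frac1{z-\min(h,2\sqrt{\bar\tau})}.$$
The integral of $\varphi$ against the semicircle law on $[-2\sqrt{\bar\tau},2\sqrt{\bar\tau}]$ is $1/\sqrt\tau$. Completing the square gives, for every symmetric matrix $X$ and all vectors $g,w$,
$$g^{\mathrm T}w+\tfrac12w^{\mathrm T}Xw\le\tfrac z2\|w\|^2+\tfrac12g^{\mathrm T}\varphi(X)g+\tfrac12w^{\mathrm T}(X-2\sqrt{\bar\tau}I)_+w.\tag{3.1}$$

### 3.1 Uniform estimates

Let $h_1^*\ge\dots\ge h_n^*$ be the quantiles of the semicircle law on $[-2,2]$. We use Wigner's theorem [1], and Gaussian concentration and Bernstein's inequality [22].

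**Lemma 3.1.** *Fix $r$, $\eta\in(0,1)$, $\zeta>0$ and $s\ge r$. There is a sequence $\omega_n=o(n)$ such that, for large $n$, the following hold with probability at least $1-e^{-n}$. Part (iii) requires $s\ge s_1(m,r,\eta,\zeta)$.*

*(i) $\|\mathcal A_i\|\le C/\sqrt s$, $\|\mathcal A_{(a)}\|\le C/\sqrt r$ and $\|\mathcal A\|\le C$.*

*(ii) For all anchors, the ordered eigenvalues $h_k$ of $H$ satisfy $\sum_k|h_k-\sqrt{\bar\tau}\,h_k^*|\le\omega_n$.*

*(iii) For all anchors, all $a$, all $e\perp c_a$ with $\|e\|\le2$, and all $\tau\in[\bar\tau+\eta/2,\psi(1)+1]$,*
$$\sum_{i\in I_a}g_i(c_a,e)^{\mathrm T}\varphi(H)g_i(c_a,e)\le\frac{\pi_aV(\|c_a\|^2,\|c_a\|^2+\|e\|^2)}{\sqrt\tau}+\zeta.$$

*Proof.* Part (i) follows from Gaussian tails and a net of size $e^{Cn}$ in a product of $m$ spheres.

For (ii), first fix the anchors. On their orthogonal complement, $H$ is a GOE matrix with off-diagonal variance $\bar\tau/n$. By Wigner's theorem and interlacing, the sum in (ii) has expectation $o(n)$, uniformly in the anchors. By the Hoffman–Wielandt inequality, it is a $C$-Lipschitz function of the underlying standard Gaussian variables. Hence it exceeds its mean by $n^{2/3}$ with probability at most $\exp(-cn^{4/3})$. A net of mesh $1/n$ for the anchors has size $\exp(O(n\log n))$, and (i) extends the bound from the net to all anchors.

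For (iii), note that $0<\varphi\le C/\eta^2$. Fix the parameters, write $g_i=g_i(c_a,e)$, and let $\Pi$ project onto $\{c_a,e\}^\perp$. For $u=\Pi u$, the number $u^{\mathrm T}g_i$ is a pairing of $\mathcal A_i$ with products having at least three factors orthogonal to $c_a$. Such products are orthogonal to all tensors that determine $\nabla^2f_i(c_a)$. So the vectors $\Pi g_i$, $i\in I_a$, are independent of each other and of $H$. Their covariance is $v\Pi/(sn)$, where, with $b=\|c_a\|^2$,
$$v=m\sum_{l=2}^{m-1}\binom{m-1}lb^{m-1-l}\|e\|^{2l}=V(b,b+\|e\|^2).$$

Given $H$, the sum $\sum_i(\Pi g_i)^{\mathrm T}\varphi(H)\Pi g_i$ has mean at most $\pi_av\,n^{-1}\operatorname{tr}\varphi(H)$. When (ii) holds, this is $\pi_av/\sqrt\tau+o(1)$. By Bernstein's inequality, any fixed positive deviation has probability at most $e^{-c'sn}$, with $c'>0$ independent of $s$. The same type of bound holds for $\sum_i\|(I-\Pi)g_i\|^2$, which involves at most $2s$ Gaussian coordinates of variance at most $C/(sn)$. Thus, at the fixed parameters, the probability that (i) and (ii) hold but (iii) fails with $\zeta/2$ in place of $\zeta$ is at most $e^{-c''sn}$. Here $c''=c''(m,\eta,\zeta)>0$.

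On the event (i), both sides of (iii) are uniformly continuous in the parameters, with a modulus independent of $n$ and $s$. Indeed, $(g_i)_i$ is bounded and Lipschitz in the Euclidean norm, $H$ is bounded and Lipschitz in the operator norm with constant $C\sqrt r$, and $\varphi$ can be uniformly approximated by polynomials. A net of size $\exp(C'n)$, with $C'$ independent of $s$, therefore suffices. Taking $s$ large completes the proof. □

### 3.2 Cleaning a protocol

Messages make the conditional law of an input non-Gaussian. We now add announcements that keep this law concentrated around a public tensor $\mathcal B_i$, initially zero. In this subsection each $\mathcal A_i$ is conditioned on $\|\mathcal A_i\|\le C/\sqrt s$. The inputs remain independent, and the conditioning event has probability at least $1/2$.

Let $n^{-1/4}\le\alpha\le1/2$ and $\theta=\alpha^2/16$. Let $\mathcal T$ be the finite set of symmetrized products of $m$ vectors from a sign-symmetric $(1/n)$-net of the sphere.

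After each of its ordinary messages, machine $i$ performs the following *cleaning*. Let $\Omega$ be the set of its inputs consistent with the board, and let $\mu$ be its law conditioned on $\Omega$. By a fixed rule, choose successively $T_1,T_2,\ldots\in\mathcal T$ such that the sets
$$\Omega_k=\{\mathcal X\in\Omega\setminus(\Omega_1\cup\dots\cup\Omega_{k-1}):\ \langle\mathcal X-\mathcal B_i,T_k\rangle>\alpha\}$$
have $\mu(\Omega_k)\ge e^{-2\theta n}$, for as long as this is possible. Let $\Omega_0$ be the rest of $\Omega$. The machine announces the index $k$ with $\mathcal A_i\in\Omega_k$.

- If $k\ge1$, it replaces $\mathcal B_i$ by $\mathcal B_i+\alpha T_k$ and repeats the procedure with the new $\Omega$.
- If $k=0$, the cleaning ends, and we are at a *checkpoint*.

The start of the protocol is also a checkpoint.

Suppose that the ordinary messages have at most $K'$ bits in total, where $n^2\le K'\le n^3$. They may depend on earlier announcements. Put $D=32K'/n$. We declare *failure* if $0$ is announced when $\mu(\Omega_0)<e^{-\theta n}$, or if $\sum_i\|\mathcal B_i\|_F^2>D$. After a failure, cleaning is discontinued and all $\mathcal B_i$ are reset to zero.

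**Lemma 3.2.** *For large $n$, failure has probability at most $e^{-\theta n/2}$. At every checkpoint, $\|\mathcal B_i\|_F^2\le D$ and $\|\mathcal B_i\|\le C$. At every checkpoint before failure, and for all unit vectors $z_1,\dots,z_m$,*
$$\Pr\big(|\langle\mathcal A_i-\mathcal B_i,z_1\otimes\cdots\otimes z_m\rangle|>2\alpha\ \big|\ \text{board, coins}\big)\le2e^{-\theta n}.\tag{3.2}$$

*Proof.* Fix the coins. Each update decreases $\|\mathcal A_i-\mathcal B_i\|_F^2$ by at least $\alpha^2$. After $J$ updates in total, with $U=\sum_i\|\mathcal B_i\|_F^2$, we therefore have
$$2\sum_i\langle\mathcal A_i,\mathcal B_i\rangle\ge U+\alpha^2J.\tag{3.3}$$
We also have $J\le\alpha^{-2}\sum_i\|\mathcal A_i\|_F^2\le n^{m+1}$. Hence the first kind of failure has probability at most $(K'+n^{m+1})e^{-\theta n}$.

A board determines the $\mathcal B_i$. By (3.3) and the Gaussian tail bound, a given board occurs with probability at most
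$$2\exp\big(-sn(U/8+\alpha^2J/4)\big).$$
A zero announcement can be encoded with one bit, and a nonzero announcement has at most $e^{2\theta n}$ values. So there are at most $\exp(2K'+3\theta nJ)$ boards with $J$ updates. Summing over $J$ and over the boards with $U>D$ bounds the probability of the second kind of failure by $4e^{-2K'}$.

At a checkpoint before failure, each event $\{\langle\mathcal A_i-\mathcal B_i,T\rangle>\alpha\}$ with $T\in\mathcal T$ has conditional probability at most $e^{-\theta n}$. This follows from the Gaussian tail bound if machine $i$ has not spoken, and from the maximality of the selection otherwise. In particular, $|\langle\mathcal B_i,T\rangle|\le C$ for all $T\in\mathcal T$. The net property now gives $\|\mathcal B_i\|\le C$, and then (3.2). □

### 3.3 The extended protocol

Fix $\varepsilon>0$ and constants $\eta,r,\delta,L,\zeta,s$, which will be chosen in the proof of Theorem 3.7. Suppose that, along a sequence of dimensions, protocols with $K=o(n^3/\log^2n)$ bits achieve $f(x)\ge E_\infty+\varepsilon$ with probability $e^{-o(n)}$. By fixing the coins, we may take these protocols to be deterministic. Let $\mathcal E$ be the intersection of this success event with the event of Lemma 3.1. Then $\Pr(\mathcal E)=e^{-o(n)}$.

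We shall add at most $C'n^2\log n$ bits of ordinary messages, with $C'$ independent of $n$. Put $K'=K+C'n^2\log n$, so that $\sqrt D\log n=o(n)$. Choose $\alpha\to0$ and integers $M\to\infty$ slowly enough that there is a sequence $\nu$ with
$$\sqrt D\log n+\omega_n=o(\nu),\qquad M\nu+\log(1/\Pr(\mathcal E))=o(\theta n).\tag{3.4}$$

The extended protocol receives public signals $Y_j,Y_j'\in\mathbb R^n$. We consider two laws.

- Under $\mathsf Q$, the inputs are conditioned on $\mathcal E$, and
$$Y_j=\sqrt\nu\,x+Z_j,\qquad Y_j'=\sqrt{\mu_j}\,x+Z_j'.$$
Here $x$ is the output of the original protocol, $0\le\mu_j\le M\nu$, and $Z_j,Z_j'$ are independent standard Gaussian vectors.
- Under $\mathsf P$, the inputs have the product law of Section 3.2, and the signals are independent standard Gaussian vectors. They are then ordinary public coins.

By (3.4), the relative entropy of $\mathsf Q$ with respect to $\mathsf P$ is $o(\theta n)$. The inequality $\mathsf Q(B)\log(1/\mathsf P(B))\le \mathrm{KL}(\mathsf Q\|\mathsf P)+\log2$ therefore gives
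$$\mathsf P(B)\le e^{-\theta n/4}\quad\Longrightarrow\quad\mathsf Q(B)\to0.\tag{3.5}$$
From now on, expectations refer to $\mathsf Q$, and $o(1)$ means convergence to zero in $\mathsf Q$-probability. Conditional means of $x$ are regarded as fixed functions of the public data, with values in the unit ball. They define the same protocol under both laws.

Initially all anchors are zero, and $Y_0'$ is published. Let $\mathcal G_j$ be generated by the board and the signals at the start of step $j$, and put
$$y_j=\mathbb E[x\mid\mathcal G_j],\qquad w_j=y_{j+1}-y_j.$$
For $j=0,\dots,L-1$, step $j$ consists of the following operations. Every message is followed by cleaning.

**(a)** Publish $Y_j$. Let $y_{j,0}$ be the new conditional mean of $x$.

**(b)** If $\|y_j-c_a\|>\delta$ for some $a$, *refresh* one such team. Priority is given to the team refreshed in step $j-1$, if it qualifies. Each member $i$ writes $f_i(y_j)$, $\nabla f_i(y_j)$ and $\nabla^2f_i(y_j)$, rounded to multiples of $n^{-3}$. Set $c_a=y_j$.

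**(c)** If no team qualifies, *advance* the original protocol one bit at a time. Let $y_{j,t}$ be the conditional mean of $x$ at the checkpoint after $t$ further bits. Stop at the first $t=t_j\ge0$ at which $\|y_{j,t}-y_j\|>\delta$ or the original protocol has ended. The step is *terminal* if $\|y_{j,t_j}-y_j\|\le\delta$.

**(d)** Publish $Y_{j+1}'$.

It remains to choose $\mu_j$. Given the earlier data, observing $Y_j'$ and $Y_j$ is equivalent to observing one Gaussian signal of strength $\mu_j+\nu$. The mean squared error in estimating $x$ lies in $[0,1]$ and is nonincreasing in the strength. We can therefore choose, successively, deterministic $\mu_j\in\{0,\nu,\dots,(M-1)\nu\}$ such that
$$\mathbb E\|y_{j,0}-y_j\|^2\le1/M.\tag{3.6}$$

The next lemma is the form in which independence of the machines is used.

**Lemma 3.3.** *Failure has $\mathsf Q$-probability tending to zero. Let $z_1,\dots,z_m$ be bounded uniformly in $n$, and determined by $\mathcal G_j$ and the inputs of the machines other than $i$. Then, with $\mathcal B_i$ taken at the start of step $j$,*
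$$\langle\mathcal A_i-\mathcal B_i,z_1\otimes\cdots\otimes z_m\rangle=o(1).$$

*Proof.* Under $\mathsf P$, further conditioning on the other inputs does not change the law of $\mathcal A_i$ given $\mathcal G_j$. Apply Lemma 3.2, (3.5) and $\alpha\to0$. □

We next show that later displacements avoid the structure that is already public.

**Lemma 3.4.** *Let $j<k\le L$.*

*(i) If $O\succeq0$ is $\mathcal G_j$-measurable, with $\|O\|=O(1)$ and $\operatorname{tr}O=o(\nu)$ uniformly, then $(y_k-y_j)^{\mathrm T}O(y_k-y_j)=o(1)$.*

*(ii) Let either $\sigma=0$, or $\sigma=\max(t_j-1,0)$, where $t_j=0$ for a refresh. Put $\gamma=y_k-y_{j,\sigma}$. Let $\mathcal B$ be the value of some $\mathcal B_i$ at checkpoint $\sigma$ of step $j$, and let $c$ be a $\mathcal G_j$-measurable vector in the unit ball. Then $\mathcal Bc^{m-l}\gamma^l=o(1)$ for $3\le l\le m$.*

*Proof.* Let $\mathcal H_t$ be generated by $\mathcal G_j$ and the messages up to checkpoint $t$ of step $j$, as they would be sent if an advance ignored its stopping rule. For a refresh, only $t=0$ is needed. These messages do not depend on $Y_j$, so $Z_j$ is independent of $\mathcal H_t$.

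Put $\gamma_t=1_{\{\sigma=t\}}\gamma$. Since $x=(Y_j-Z_j)/\sqrt\nu$,
$$\gamma_t=1_{\{\sigma=t\}}\,\nu^{-1/2}\big(\mathbb E[Z_j\mid\mathcal H_t,Y_j]-\mathbb E[Z_j\mid\mathcal G_k]\big).$$
The event $\{\sigma=t\}$ belongs to $\mathcal G_k$, and on this event $\mathcal G_k$ contains $\mathcal H_t$. Jensen's inequality gives, for every $\mathcal H_t$-measurable seminorm $N$ and every $p\ge1$,
$$\mathbb E[N(\gamma_t)^p\mid\mathcal H_t]\le(2/\sqrt\nu)^p\,\mathbb E_ZN(Z)^p,\tag{3.7}$$
where $Z$ is a standard Gaussian vector. Take $p=\lceil\log n\rceil$. There are at most $n^3$ values of $t$, so summing (3.7) costs only a constant factor in the $L^p$ norm.

For (i), use $\sigma=0$ and $N(z)=\|O^{1/2}z\|$. The $L^p$ norm of $N(Z)$ is at most $\sqrt{\operatorname{tr}O}+O(\sqrt p)=o(\sqrt\nu)$. The assertion follows from (3.6) and (3.7).

For (ii), let $\mathcal X$ be the tensor $\mathcal B_ic^{m-l}$ at checkpoint $t$. It is $\mathcal H_t$-measurable, with $\|\mathcal X\|\le C$ and $\|\mathcal X\|_F^2\le D$.

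Suppose first that $l=3$. Let $X_1,\dots,X_n$ be the slices of $\mathcal X$. Let $\Pi$ be the spectral projection of $\sum_bX_b^2$ onto $[0,\sqrt D]$. The trace of this matrix is at most $D$, so $I-\Pi$ has rank at most $\sqrt D$. Define
$$N(z)=\|(I-\Pi)z\|+\Big\|\sum_bz_b\Pi X_b\Pi\Big\|.$$
Then $|\mathcal Xz^3|\le CN(z)$ for $\|z\|\le2$. For symmetric $n\times n$ matrices $M_b$ with $\|\sum_bM_b^2\|\le v$, the matrix Gaussian series inequality [21] states that
$$\Pr\Big(\Big\|\sum_bZ_bM_b\Big\|\ge u\Big)\le2n\,e^{-u^2/(2v)}.$$
Here $v=\sqrt D$, so $N(Z)$ has $L^p$ norm at most $CD^{1/4}\sqrt{\log n}=o(\sqrt\nu)$. Now use (3.7).

Suppose next that $l\ge4$. Fix $u>0$ and a sign, and let $B=\{\pm\mathcal X\gamma_t^l>u\}$. Work conditionally on $\mathcal H_t$. Let $\beta$ be the probability of $B$, and let $(\gamma_t',B')$ be an independent copy of $(\gamma_t,B)$. Then
$$u\beta\le\sqrt D\,\big\|\mathbb E[1_B\gamma_t^{\otimes l}]\big\|_F\le C\sqrt D\,\big(\mathbb E[1_B1_{B'}(\gamma_t^{\mathrm T}\gamma_t')^4]\big)^{1/2}\le C\sqrt D\,\beta^{1-1/p}\,\frac p\nu.$$
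The last inequality uses Hölder's inequality, and (3.7) with exponent $4p$ for each fixed value of $\gamma_t'$. By (3.4), $\beta\le(C\sqrt D\,p/(u\nu))^p\le n^{-4}$ for large $n$. A union bound over $t$ and the sign completes the proof. □

By (i) with matrices of rank one, later displacements are asymptotically orthogonal to every $\mathcal G_j$-measurable unit vector. Put
$$q_j=\|y_0\|^2+\sum_{k<j}\|w_k\|^2.$$
Let $b_a$ be the value of $q$ at the start of the step in which the current anchor $c_a$ was set, with $b_a=0$ initially. At the start of step $j$ we then have
$$\|y_j\|^2=q_j+o(1),\qquad\|c_a\|^2=b_a+o(1),\qquad\|y_j-c_a\|^2=q_j-b_a+o(1).\tag{3.8}$$
Moreover, the component of $y_j-c_a$ along $c_a$ is $o(1)$.

### 3.4 The increase of the public model

Let $F_j$ be the sum over $a$ of the quadratic Taylor polynomials of $f_{(a)}$ at the anchors in force at the start of step $j$. Its Hessian is $H$. Up to rounding errors, $F_j$ is $\mathcal G_j$-measurable. Since $m\ge3$, we have $F_0=0$.

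If step $j$ refreshes team $a$, write
$$e_j=y_j-c_a,\qquad \varrho_j=R_{(a)}(c_a,e_j),$$
using the old anchor. For an advance, put $e_j=0$ and $\varrho_j=0$. The conditional means of $x$ form a martingale in the unit ball, and the refresh times of each team are stopping times. Hence
$$\mathbb E\sum_j\|w_j\|^2\le1,\qquad\mathbb E\sum_j\|e_j\|^2\le r.\tag{3.9}$$

**Lemma 3.5.** *We have*
$$\limsup_{n\to\infty}\ \mathbb E\sum_{j<L}|\varrho_j|\le C\Big(\frac1{\sqrt r}+\delta\sqrt r+\frac r{\sqrt s}\Big).$$

*Proof.* Suppose that step $k$ refreshes team $a$. If step $k-1$ refreshed the same team, then $e_k=w_{k-1}$, so $|\varrho_k|\le C\|w_{k-1}\|^2/\sqrt r$.

Otherwise, let $j<k$ be the last step that was an advance or a refresh of team $a$. If there is no such step, then $\mathcal B_i=0$ for $i\in I_a$, and Lemma 3.3 gives $\varrho_k=o(1)$. There remain two cases.

If step $j$ refreshed team $a$, then $j+1<k$, and the priority rule gives $\|y_{j+1}-c_a\|\le\delta$. Put $\gamma=y_k-y_{j+1,0}$. In the absence of failure, no $\mathcal B_i$ with $i\in I_a$ has changed since the start of step $j+1$.

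If step $j$ was an advance, then $\|y_j-c_a\|\le\delta$. Put $\sigma=\max(t_j-1,0)$ and $\gamma=y_k-y_{j,\sigma}$. In the absence of failure, at most one $\mathcal B_i$ with $i\in I_a$ has changed since checkpoint $\sigma$, namely that of the sender of the last bit.

In both cases, (3.6) and the stopping rule give $\|e_k-\gamma\|\le2\delta$ with probability tending to one. Since $\|e_k\|>\delta$,
$$|\varrho_k-R_{(a)}(c_a,\gamma)|\le C\delta\|e_k\|^2/\sqrt r.$$
The vector $\gamma$ is $\mathcal G_k$-measurable. For each machine whose $\mathcal B_i$ has not changed, Lemma 3.3 allows us to replace $\mathcal A_i$ by $\mathcal B_i$ in $R_i(c_a,\gamma)$. The result is $o(1)$ by Lemma 3.4(ii). The exceptional machine contributes at most $C\|e_k\|^2/\sqrt s$.

The number of possible triples $(j,k,a)$ is independent of $n$, and all the quantities are bounded. Summing and using (3.9) proves the lemma. □

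The gradient of the remainder is controlled by the potential
$$U_j=\sum_a\pi_aV(b_a,q_j),\qquad \Phi_j=\frac{U_j}{2\sqrt{\psi(q_j)+\eta}}.$$

**Lemma 3.6.** *For each $j<L$,*
$$F_{j+1}(y_{j+1})+\Phi_{j+1}-F_j(y_j)-\Phi_j\le\int_{q_j}^{q_{j+1}}\sqrt{\psi+\eta}+\varrho_j+\frac{C\|w_j\|^2}{\sqrt r}+\zeta+o(1).$$

*Proof.* We treat a refresh of team $a$. For an advance, omit the terms belonging to that team. Write $w=w_j$, $q=q_j$, $q'=q_{j+1}$ and $g_i=g_i(c_a,e_j)$. Exact expansion gives
$$F_{j+1}(y_{j+1})-F_j(y_j)=\nabla F_j(y_j)^{\mathrm T}w+\tfrac12w^{\mathrm T}Hw+\varrho_j+\sum_{i\in I_a}g_i^{\mathrm T}w+\tfrac12w^{\mathrm T}\nabla_e^2R_{(a)}(c_a,e_j)w.$$
The first term is $o(1)$ by Lemma 3.4(i), and the last is at most $C\|w\|^2/\sqrt r$.

Let $\bar g_i$ be defined like $g_i$, with $\mathcal B_i$ in place of $\mathcal A_i$, and put $\tilde g_i=g_i-\bar g_i$. Since $\bar g_i$ is public, $\bar g_i^{\mathrm T}w=o(1)$.

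Take $\tau=\psi(\|y_j\|^2)+\eta$. By (3.8), $\tau\ge\bar\tau+\eta/2$ with probability tending to one. Let $\check H$ be the public, rounded version of $H$. Apply (3.1) with $X=\check H$ and $g=\sum_{i\in I_a}\tilde g_i$. By Lemma 3.1(ii),
$$\operatorname{tr}(\check H-2\sqrt{\bar\tau}I)_+\le\omega_n+1=o(\nu).$$
So the last term of (3.1) is $o(1)$ by Lemma 3.4(i).

The matrix $\varphi(\check H)$ is public, bounded and positive definite. Lemma 3.3 gives
$$\tilde g_i^{\mathrm T}\varphi(\check H)\tilde g_{i'}=o(1)\quad(i\ne i'),\qquad \tilde g_i^{\mathrm T}\varphi(\check H)\bar g_i=o(1).$$
Together with Lemma 3.1(iii) and (3.8), this yields
$$g^{\mathrm T}\varphi(\check H)g\le\sum_{i\in I_a}g_i^{\mathrm T}\varphi(H)g_i+o(1)\le\frac{\pi_aV(b_a,q)}{\sqrt\tau}+\zeta+o(1).$$
Here we have removed the $o(1)$ component of $e_j$ along $c_a$.

By (3.8), we may now replace $\tau$ by $\psi(q)+\eta$ and $\bar\tau$ by $\sum_{a'}\pi_{a'}\psi(b_{a'})$, at a cost of $o(1)$. Apart from $\varrho_j$ and the stated errors, the increase of $F$ is therefore at most
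$$\frac z2(q'-q)+\frac{\pi_aV(b_a,q)}{2\sqrt\tau}\le\sqrt\tau\,(q'-q)-\frac{(\psi(q)-\bar\tau)(q'-q)-\pi_aV(b_a,q)}{2\sqrt\tau}.\tag{3.10}$$

For $b\le q\le q'$,
$$V(b,q')=V(b,q)+(\psi(q)-\psi(b))(q'-q)+V(q,q').$$
Consequently $U_{j+1}=U^*+V(q,q')$, where
$$0\le U^*\le U_j+(\psi(q)-\bar\tau)(q'-q)-\pi_aV(b_a,q).$$
So (3.10) is at most $\sqrt\tau\,(q'-q)+\Phi_j-U^*/(2\sqrt\tau)$.

Finally, for $q\le t\le q'$,
$$\frac{\psi(t)-\psi(q)}{2\sqrt{\psi(q')+\eta}}\le\sqrt{\psi(t)+\eta}-\sqrt\tau.\tag{3.11}$$
Integrating gives
$$\Phi_{j+1}\le\frac{U^*}{2\sqrt\tau}+\int_q^{q'}\sqrt{\psi+\eta}-\sqrt\tau\,(q'-q).$$
Adding the last two bounds proves the lemma. □

We can now prove the main theorem.

**Theorem 3.7.** *For every $m\ge3$ and $\varepsilon>0$ there is $s_0$ with the following property. Fix $s\ge s_0$, and consider any sequence of protocols with $o(n^3/\log^2n)$ bits in the Gaussian model of Section 2. Then there is $\kappa>0$ such that, for all large $n$, the output $x$ satisfies*
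$$\Pr\big(\mathcal Ax^m\ge E_\infty+\varepsilon\big)\le e^{-\kappa n}.$$

*Proof.* If the conclusion fails, we are in the situation of Section 3.3. Take $L=\lceil r/\delta^3\rceil$, with $\delta<1$.

Every refresh has $\|e_j\|>\delta$, so by (3.9) the expected number of refreshes is at most $r/\delta^2$. The martingale property also bounds the expected number of nonterminal advances by $1/\delta^2$. Hence a terminal step occurs with $\mathsf Q$-probability at least $1-2\delta$.

After a terminal step, the conditional mean equals $x$, and all anchors remain within $2\delta$ of $x$. In that case $|f(x)-F_L(y_L)|\le C\delta^3\sqrt r$. In every case this difference is at most $C\sqrt r$. Thus
$$\mathbb Ef(x)\le\mathbb EF_L(y_L)+C\delta\sqrt r.$$

We have $F_0=0$, $\Phi_L\ge0$ and $q_L\le1+o(1)$. Inequality (3.11), with $q=0$ and $q'=q_0$, gives $\Phi_0\le\int_0^{q_0}\sqrt{\psi+\eta}$. Sum Lemma 3.6 over $j$ and take expectations, which is legitimate because all terms are bounded uniformly in $n$. Lemma 3.5 and (3.9) give
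$$\limsup_{n\to\infty}\mathbb Ef(x)\le E_\infty+\sqrt\eta+\frac C{\sqrt r}+C\delta\sqrt r+L\zeta+\frac{Cr}{\sqrt s}.$$

Choose $\eta$, then $r$, then $\delta$, and then $\zeta$, so that each of the first four error terms is at most $\varepsilon/8$. Finally, choose $s_0\ge\max(r,s_1)$ so that the last term is at most $\varepsilon/8$ for $s\ge s_0$. This contradicts the fact that $f(x)\ge E_\infty+\varepsilon$ holds $\mathsf Q$-almost surely. □

Some lower bound on $s$ is necessary. A single machine can solve (1.1) by exhaustive search and write an approximate solution with $O(n\log n)$ bits.

## 4 The FTR Method Attains the Threshold

The fact that Hessian information leads up to $E_\infty$ is known from [2, 20]. We record the version needed for Algorithm 1.

**Theorem 4.1.** *Fix $m\ge3$, $s\ge1$, $\varepsilon\in(0,1)$ and the parameters of Algorithm 1. In the Gaussian model of Section 2, with probability tending to one, the iterates from every starting point satisfy*
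$$\mathcal Ax_k^m\ge E_\infty-\varepsilon\qquad\text{for all }k\ge C_1\varepsilon^{-3}.$$
*The constant $C_1$ depends only on $m$ and the parameters of the algorithm.*

*Proof.* In this proof, constants may also depend on the parameters of the algorithm. Work on the event of Lemma 3.1(i),(ii) with $r=1$. All rounding errors are then $o(1)$.

Since $2\sqrt{\psi(1)}=mE_\infty$, part (ii) and interlacing show that, for every unit vector $x$, the restriction of $\nabla^2f(x)$ to $x^\perp$ has an eigenvalue at least $m(E_\infty-\varepsilon/4)$.

As long as $f(x_k)\le E_\infty-\varepsilon/2$, the model Hessian therefore has a tangential eigenvalue at least $m\varepsilon/4-o(1)$. The predicted increase is at least $c\varepsilon\Delta_k^2$. The third derivatives of $f(x/\|x\|)$ are bounded by $C$ on $1\le\|x\|\le3$, so the actual and predicted increases differ by at most $C\Delta_k^3+o(1)$.

It follows by induction that $\Delta_k\ge c\varepsilon$ during this phase. Each iteration with $\rho_k>\sigma_1$ is accepted and increases the computed objective by at least $c\varepsilon^3$, so there are $O(\varepsilon^{-3})$ such iterations. Each of them at most doubles the radius, while every other iteration divides it by $4$. The phase therefore ends after $O(\varepsilon^{-3})$ iterations. The computed objective never decreases, which completes the proof. □

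Table 1 shows the range of Theorem 3.7 for two kinds of methods, with messages rounded as in Section 2 and $s\ge s_0$ fixed. The iteration counts include all restarts, and any rule may be used to choose the evaluation points and the output.

**Table 1:** Iteration counts covered by Theorem 3.7

| Data used per iteration | Example | Bits per iteration | Iterations covered |
|---|---|---|---|
| $\mathcal Ax^{m-1}$ | shifted power method | $O(n\log n)$ | $o(n^2/\log^3n)$ |
| $\mathcal Ax^{m-2}$ | FTR | $O(n^2\log n)$ | $o(n/\log^3n)$ |

The theorem also applies to streaming. Suppose that an algorithm reads $\mathcal A_1,\dots,\mathcal A_s$ in order, makes $P$ passes, and keeps $S$ bits of memory between consecutive tensors. Writing these memory states on the board gives a protocol with at most $sPS$ bits. For fixed $s\ge s_0$, such an algorithm therefore reaches $E_\infty+\varepsilon$ with only exponentially small probability when $PS=o(n^3/\log^2n)$.

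For $m=3$, the machines can write all their entries, suitably rounded, with $O(n^3\log n)$ bits. The largest Z-eigenvalue can then be attained up to an error $o(1)$. Hence the communication bound in Theorem 3.7 is optimal for third-order tensors, up to a factor of order $\log^3n$.

## 5 Conclusions

We have determined the best objective value attainable with communication between $O(n^2\log n)$ and $o(n^3/\log^2n)$ bits, when a Gaussian symmetric tensor is shared additively among sufficiently many machines. Up to an arbitrarily small error, this value is $2\sqrt{(m-1)/m}$, and the FTR method reaches it in a dimension-independent number of iterations. Restarts, discontinuous rules and unlimited local computation do not improve it within this budget. In particular, an extreme Z-eigenvector is found with only exponentially small probability.

The proof uses Gaussian summands. It does not cover a partition of the entries among the machines, and we do not claim that the exponent $3$ is optimal for $m\ge4$.
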